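# Multi-Criteria Max-TSP by Local Search

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Manthey's deterministic approximation guarantees for the multi-criteria maximum traveling salesman problem (Max-TSP). One local search on matchings covers the symmetric and the asymmetric problem, with any fixed number $k\ge2$ of non-negative objective functions.

For $0<\varepsilon<1/2$, the algorithm computes a $(1/2-\varepsilon)$-approximate Pareto curve of an $n$-vertex instance in time $n^{O(k\log k/\varepsilon^2)}$. The case $\varepsilon=1/8$ already implies all four of Manthey's theorems, including their running-times. The proof relies on no other algorithm, not even one for maximum-weight matching.

## 1 Multi-Criteria TSP

Let $G=(V,E)$ be a complete graph on $n\ge3$ vertices with non-negative edge weights $w=(w_1,\dots,w_k):E\to\mathbb Q_+^k$, where $k\ge2$ is a constant. A *tour* is a Hamiltonian cycle of $G$. For $F\subseteq E$, we write $w(F)=\sum_{e\in F}w(e)$. We look for tours that are heavy in all $k$ objectives. This problem is called *$k$-Max-ATSP* if $G$ is directed and *$k$-Max-STSP* if $G$ is undirected.

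The objectives may conflict, so the output is a set $\mathcal P$ of tours. It is an *$\alpha$-approximate Pareto curve* if every tour $\tilde H$ has a counterpart $H\in\mathcal P$ with $w(H)\ge\alpha\, w(\tilde H)$, where vectors are compared coordinate by coordinate. An algorithm has *ratio* $\alpha$ if it always returns such a set.

We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. In running-times, adding or comparing two weights counts as one step.

### 1.1 Previous Work

Glaßer, Reitwießner, and Witek [3] obtained randomized ratios of $1/2$ for $k$-Max-ATSP and $2/3$ for $k$-Max-STSP. Manthey [7] gave the four deterministic algorithms listed in Table 1. They optimize each objective separately and then merge the resulting matchings or cycle covers. Each algorithm has its own merging lemma, and two further lemmas about heavy edges are imported from [8]. Manthey asked whether deterministic algorithms can achieve ratios independent of $k$.

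The outline of our algorithm is to guess a few edges, contract them, find multi-criteria matchings, and complete these to tours. Closest to this are Manthey's algorithm for the directed case and an earlier randomized algorithm of Glaßer et al. [2], also for the directed case. The latter uses topological degree theory to show that a good matching exists, and the randomized approximation scheme of Papadimitriou and Yannakakis [9] to find one.

Grandoni, Ravi, Singh, and Zenklusen [4] gave a deterministic approximation scheme for matchings with a constant number of budgets. It uses linear programming over the matching polytope and a theorem of Stromquist and Woodall that rests on the ham sandwich theorem. Combining these techniques with [2] is another natural route to a deterministic ratio close to $1/2$. We therefore regard the elementary proof, rather than the ratio, as our contribution.

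Our ingredients are also known individually. Lemma 2.1 is a form of the counting argument for short augmentations in single-criterion matching; see Pettie and Sanders [10]. Angel, Bampis, and Gourvès [1] used local search to approximate the Pareto curve of bicriteria Min-TSP with weights one and two. Storing one solution per cell of a grid appears in [6, 9]. Exponential potentials are standard in packing and covering [11], and we round weights as for the knapsack problem [5].

### 1.2 New Results

We prove a deterministic ratio of $1/2-\varepsilon$ for both $k$-Max-ATSP and $k$-Max-STSP, in polynomial time for fixed $k$ and $\varepsilon$ (Theorem 3.1). This implies the four theorems of [7] (Corollary 3.2) and gives a positive answer to the question above. The exponent of the running-time is large, so the algorithm is of theoretical interest only.

| variant | source | ratio | running-time |
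|---|---|---|---|
| $k$-Max-ATSP | [7, Thm. 2.3] | $\frac1{4k-2}-\varepsilon$ | $n^{O(k/\varepsilon)}$ |
| 2-Max-ATSP | [7, Thm. 2.5] | $\frac14-\varepsilon$ | $n^{O(1/\varepsilon^2)}$ |
| $k$-Max-STSP | [7, Thm. 3.3] | $\frac1{2k}-\varepsilon$ | $n^{O(k^3/\varepsilon^3)}$ |
| 2-Max-STSP | [7, Thm. 3.5] | $\frac38-\varepsilon$ | $n^{O(1/\varepsilon^3)}$ |
| both, any $k\ge2$ | Theorem 3.1 | $\frac12-\varepsilon$ | $n^{O(k\log k/\varepsilon^2)}$ |
| both, any $k\ge2$ | Corollary 3.2 | $\frac38$ | $n^{O(k\log k)}$ |

*Table 1: Deterministic algorithms for multi-criteria Max-TSP.*

Three observations keep the proof short.

1. No merging or balancing lemma is needed. We store one matching for each weight vector that local changes produce. For every function of the weight vector, the stored set then contains a local optimum. So the analysis may choose a function that depends on the unknown tour.
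2. The local search has an additive error proportional to the largest permitted edge weight. Guessing a fixed number of heaviest edges per objective pays for this error. This replaces both heavy-edge lemmas.
3. A matching uses at most one edge at each contracted path. Contraction therefore works for undirected graphs as well, and the two variants have the same proof.

Like the algorithms of [7], ours does not depend on how the weights are encoded. It only adds and compares them.

## 2 Matchings

In this section, $\Gamma$ is a loopless undirected multigraph with at most $n$ vertices and at most $n^2$ edges. Its edges have weights $x(e)\in\{0,\frac1n,\frac2n,\dots,1\}^k$. We fix an integer $\ell\ge2$ and put
$$c=\frac{\ell(\ell-1)}{2(\ell+1)^2},\qquad\text{so that}\qquad \frac12-\frac3{2\ell}\le c\le\frac12 .$$
We will compute a small set of matchings that captures a $c$ fraction of the total weight of any two matchings, up to an additive error.

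An edge *touches* a set $A$ of edges if it shares a vertex with some edge of $A$. For matchings $M$ and $A$, let $M_A$ be the set of edges of $M$ that touch $A$. Inserting $A$ into $M$ gives the matching
$$M\oplus A=(M\setminus M_A)\cup A,$$
whose weight is $x(M)-x(M_A)+x(A)$. Note that $|M_A|\le2|A|$.

The first lemma supplies the insertions that we use in the analysis.

**Lemma 2.1.** *For any matchings $M$ and $N$, there is a list of subsets of $N$, each of size at most $\ell$ and with repetitions allowed, such that every edge of $N$ lies in exactly $\ell$ of them and every edge of $M$ touches at most $\ell+1$ of them.*

*Proof.* Call two distinct edges of $N$ *linked* if some edge of $M$ touches both. An edge of $N$ is linked to at most two others, one through each endpoint. Thus the links divide $N$ into components that are paths or cycles. Arrange the members of each component on a circle so that linked edges are consecutive. If the component has at most $\ell$ members, list it $\ell$ times. Otherwise, list all intervals of $\ell$ consecutive members of its circle.

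Every edge of $N$ lies in exactly $\ell$ listed sets. An edge of $M$ touches either at most one edge of $N$ or two consecutive ones, and hence at most $\ell+1$ listed sets. □

Algorithm 1 tries small insertions for as long as they produce new weight vectors.

> $\mathcal S\leftarrow$ **Explore**$(\Gamma,x,\ell)$
>
> 1. $\mathcal S\leftarrow\{\emptyset\}$
> 2. **while** there are $M\in\mathcal S$ and a matching $A$ with $|A|\le\ell$ such that no member of $\mathcal S$ has weight $x(M\oplus A)$ **do**
> 3. &emsp;add $M\oplus A$ to $\mathcal S$

*Algorithm 1: Local search for multi-criteria matchings.*

**Lemma 2.2.** *Algorithm 1 runs in time $n^{O(k+\ell)}$. For any two matchings $N_1,N_2$ of $\Gamma$, its output contains a matching $M$ with*
$$x_i(M)\ge c\cdot\big(x_i(N_1)+x_i(N_2)\big)-2\ell^2\log k\qquad\text{for all } i\in[k].$$

*Proof.* Each coordinate of the weight of a matching is a multiple of $1/n$ in $[0,n/2]$. The members of $\mathcal S$ have distinct weights, so $|\mathcal S|\le n^{2k}$. There are $n^{O(\ell)}$ choices for $A$, and the running-time follows.

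Let $z=x(N_1)+x(N_2)$ and $\eta=1/(2\ell^2)$. Choose $M\in\mathcal S$ that minimizes
$$\Phi(M)=\sum_{i=1}^k\exp\big(\eta\,(cz_i-x_i(M))\big),$$
and let $d_i=\eta\,(cz_i-x_i(M))$. Our claim is that $d_i\le\log k$ for all $i$.

Let $A$ be a matching with $|A|\le\ell$. Since the algorithm has stopped, some member of $\mathcal S$ has the same weight as $M\oplus A$. Therefore
$$0\le\Phi(M\oplus A)-\Phi(M)=\sum_{i=1}^k\exp(d_i)\cdot\big(\exp(s_i(A))-1\big),\tag{1}$$
where $s_i(A)=\eta\,(x_i(M_A)-x_i(A))$. Both $x_i(M_A)$ and $x_i(A)$ lie in $[0,2\ell]$, so $|s_i(A)|\le1/\ell$. For $|s|\le1/\ell$, we have $\exp(s)-1\le s+s^2\le s+|s|/\ell$. This gives
$$\exp(s_i(A))-1\le\frac\eta\ell\Big((\ell+1)\,x_i(M_A)-(\ell-1)\,x_i(A)\Big).$$

Now let $A$ run through the two lists that Lemma 2.1 provides for $M,N_1$ and for $M,N_2$. Then $\sum_Ax_i(A)=\ell z_i$ and $\sum_Ax_i(M_A)\le2(\ell+1)\,x_i(M)$. Hence
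$$\sum_A\big(\exp(s_i(A))-1\big)\le\frac\eta\ell\Big(2(\ell+1)^2x_i(M)-\ell(\ell-1)z_i\Big)=-\frac{2(\ell+1)^2}{\ell}\,d_i .$$
Summing (1) over these sets $A$ thus yields
$$\sum_{i=1}^k d_i\exp(d_i)\le0 .$$
Since $t\exp(t)>-1$ for all real $t$, every term of this sum is less than $k$. But $d_i>\log k\ge1$ would imply $d_i\exp(d_i)>k$. So $d_i\le\log k$ for all $i$. □

## 3 Max-ATSP and Max-STSP

The plan is to guess and contract the heaviest edges of a tour. Apart from one edge, the rest of the tour splits into two matchings, to which Lemma 2.2 applies. We keep all the weight of the guessed edges but need only half of it. The other half pays for the additive errors.

Throughout this section, $G$ may be directed or undirected. A set $K\subseteq E$ is a *path collection* if all components of $(V,K)$ are paths. Single vertices count as paths, and the paths must be directed if $G$ is. Since $G$ is complete, we can extend any path collection to a tour by joining its paths cyclically. This loses no weight.

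Given $\varepsilon\in(0,1/2)$, we set
$$\ell=\Big\lceil\frac3{2\varepsilon}\Big\rceil\qquad\text{and}\qquad m=4\ell^2\lceil\log k\rceil+4 .$$
Then $c\ge\frac12-\varepsilon$.

For a path collection $K$, let $\beta=w(K)/m$, and define an undirected multigraph $G_K$ as follows. Its vertices are the paths of $K$. Its edges are those $e\in E\setminus K$ for which $w(e)\le\beta$ and $K\cup\{e\}$ is a path collection. Such an edge concatenates two different paths, and these are its endpoints in $G_K$. A matching $M$ of $G_K$ concatenates disjoint pairs of paths, so $K\cup M$ is again a path collection.

For an edge $e$ of $G_K$, let $x_i(e)$ be the smallest number in $\{0,\frac1n,\dots,1\}$ with $w_i(e)\le\beta_i\,x_i(e)$. Then, even if $\beta_i=0$,
$$\beta_i\cdot\Big(x_i(e)-\frac1n\Big)\le w_i(e)\le\beta_i\,x_i(e).\tag{2}$$
We can find $x_i(e)$ by comparing $mn\cdot w_i(e)$ with $j\cdot w_i(K)$ for $j=0,\dots,n$, which takes only additions and comparisons.

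> $\mathcal P\leftarrow$ **MaxTSP-Local**$(G,w,\varepsilon)$
>
> **input:** directed or undirected complete graph $G=(V,E)$, $w:E\to\mathbb Q_+^k$, $\varepsilon\in(0,1/2)$
>
> **output:** $(\frac12-\varepsilon)$-approximate Pareto curve $\mathcal P$
>
> 1. **if** $n\le km$ **then** return all tours
> 2. **for all** path collections $K$ with $|K|\le km$ **do**
> 3. &emsp;construct $G_K$ and $x$
> 4. &emsp;**for all** $M\in$ Explore$(G_K,x,\ell)$ **do**
> 5. &emsp;&emsp;extend $K\cup M$ to a tour and put it into $\mathcal P$

*Algorithm 2: One algorithm for $k$-Max-ATSP and $k$-Max-STSP.*

**Theorem 3.1.** *Let $k\ge2$ and $0<\varepsilon<1/2$. Algorithm 2 deterministically computes a $(\frac12-\varepsilon)$-approximate Pareto curve for $k$-Max-ATSP and for $k$-Max-STSP in time $n^{O(k\log k/\varepsilon^2)}$.*

*Proof.* The algorithm lists either at most $n^{km}$ tours or $n^{O(km)}$ sets $K$, and it spends time $n^{O(k+\ell)}$ on each set. Since $km=O(k\log k/\varepsilon^2)$, the running-time is as claimed. For the ratio, we may assume $n>km$.

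Let $\tilde H$ be any tour. For each $i\in[k]$, take $m$ heaviest edges of $\tilde H$ with respect to $w_i$, and let $K$ be the union of these $k$ sets. Since $|K|\le km<n$, the set $K$ is a path collection, and the algorithm considers it. By the choice of $K$, every $e\in\tilde H\setminus K$ satisfies $w(e)\le w(K)/m=\beta$.

Pick any $f\in\tilde H\setminus K$, and let $F=\tilde H\setminus(K\cup\{f\})$. Then $K\cup F$ is a Hamiltonian path of $G$. So $F$ is a path in $G_K$, and taking its edges alternately splits it into two matchings. By Lemma 2.2, the algorithm finds a matching $M$ of $G_K$ with $x_i(M)\ge c\,x_i(F)-2\ell^2\log k$ for all $i\in[k]$. From (2), $|M|\le n$, and the choice of $m$, we get
$$w_i(M)\ge\beta_i\,(x_i(M)-1)\ge c\,w_i(F)-\Big(\frac m2-1\Big)\beta_i .$$
We add $w_i(K)=m\beta_i$ and use $\beta_i\ge w_i(f)$ and $c\le\frac12$:
$$w_i(K\cup M)\ge c\,w_i(F)+\frac12\,w_i(K)+w_i(f)\ge c\,w_i(\tilde H)\ge\Big(\frac12-\varepsilon\Big)\,w_i(\tilde H).$$
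The tour built from $K\cup M$ is at least as heavy in every objective. □

The results of [7] follow from a single choice of the parameter.

**Corollary 3.2.** *For every $k\ge2$, both $k$-Max-ATSP and $k$-Max-STSP have a deterministic algorithm with ratio $3/8$ and running-time $n^{O(k\log k)}$. In particular, the first four rows of Table 1 hold for every $\varepsilon>0$.*

*Proof.* The first claim is Theorem 3.1 with parameter $1/8$.

Now consider one of the four rows. Its ratio is less than $3/8$. If the ratio is not positive, any single tour achieves it. Otherwise $\varepsilon<1/k$, and so $k\log k\le k^2<k/\varepsilon$. The running-time is then $n^{O(k/\varepsilon)}$, which is within the bound of each row. □

## 4 Open Problems

A matching may carry only half the weight of a tour, so our analysis cannot go beyond $1/2$. Does an equally simple local search on cycle covers or path collections approach the randomized ratio of $2/3$ for $k$-Max-STSP?

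Both the guessing step and the size of the insertions put $1/\varepsilon$ into the exponent of the running-time. Is there an elementary deterministic algorithm with ratio $1/2-\varepsilon$ whose running-time, for fixed $k$, is polynomial in $n$ and $1/\varepsilon$?
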